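\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Who Pays for Data?\\ Auditing Costs and Data Sharing with a Generative AI Competitor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A content firm can gain by giving data to a GenAI competitor, because the gift may stop the competitor from buying better data from experts. Taitler, Madmon, Tennenholtz and Ben-Porat exhibited this effect for bilinear traffic functions. We determine its size for every finite Bayesian learning task with bounded loss and every finite menu of experts, assuming that the firm knows the true state and commits to a randomized disclosure. The traffic $D$ that the firm keeps equals the platform's cost of \emph{auditing} an untrusted model: the least ratio between an audit's overhead and the net fraction of error that it removes. When each state has one right model, $D$ is asymptotic to the cost of merely \emph{checking} a model as learning becomes cheap relative to the smallest mistake. For exact-match loss over $K$ answers, the platform's stand-alone cost $W$ satisfies $D\le W\le 50D(K+\ln(1/D))$, and the upper bound is tight up to the constant. For all but countably many levels of expert prices, the firm is willing to pay to share exactly when the platform would otherwise buy expert data. We also derive the lump-sum prices that make the firm's optimal disclosure Pareto improving, and the Nash bargaining price. Two expert markets that give the same outcome without sharing can produce payments in opposite directions.
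\end{abstract}

\section{Introduction}

Generative AI (GenAI) platforms obtain training data from two kinds of suppliers. Some are hired experts, who care only about their fee. Others are content firms, which lose users whenever the platform improves. Taitler, Madmon, Tennenholtz and Ben-Porat \cite{taitler} showed that the first kind changes the incentives of the second. A firm may share just enough to make experts not worth hiring, leaving the platform less accurate than it would have become alone. The firm may even pay for this opportunity.

Consider a publisher that holds the correct solution to a problem, and a platform that could reconstruct it from experts. In the deterrence equilibrium of the main model of \cite{taitler}, the publisher captures the platform's entire reconstruction budget. Each dollar that would have gone to experts becomes a dollar of traffic that the platform gives up. This suggests valuing a dataset at its replacement cost.

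However, a platform that has received an almost correct solution has a new option. It can spot-check the solution, and pay for reconstruction only if the check fails. The publisher must deter this response too. For unrelated facts that are sold one by one, checking is about as expensive as collecting. For a calculation with a checksum, it can be far cheaper. A traffic function that depends only on amounts of data cannot distinguish these cases.

This leaves the main economic questions open for actual learning problems. Is costly data sharing a general phenomenon? How much traffic can the firm keep, and which property of the problem determines it? Which side ends up paying?

\paragraph{Our Contribution}
We replace the traffic function by an arbitrary finite Bayesian learning task, in which the platform buys expert reports sequentially. The firm knows the state and commits to a disclosure. We compare the firm's traffic without sharing, $L$, its equilibrium traffic, $D$, and the platform's stand-alone cost, $W$, which is lost traffic plus spending. Always $L\le D\le W$. Our main result locates $D$ in this interval.

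\begin{theorem}[informal version of Theorems \ref{thm:audit}, \ref{thm:check} and \ref{thm:gap}]
In the data-sharing game:
\begin{itemize}[noitemsep,leftmargin=*]
\item For every task, $D$ is the least overhead of auditing an untrusted model, per unit of net error reduction.
\item If each state has one right model, and learning costs at most a fraction $\varepsilon<1$ of the smallest mistake in every state, then $D$ is within a factor depending only on $\varepsilon$ of the cost of accept-or-reject checking. The factor tends to $1$ as $\varepsilon\to0$.
\item For exact-match loss over $K$ answers, $W/D=O(K+\log(1/D))$, and this order is tight.
\end{itemize}
\end{theorem}

Replacement cost can therefore overstate the firm's position by an arbitrarily large factor. On a yes/no question, however, it is correct up to a logarithm, whatever the experts sell. We draw three economic conclusions.

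\begin{itemize}[noitemsep,leftmargin=*]
\item \textbf{Costly Data Sharing (Proposition \ref{prop:costly}).} For all but countably many levels of expert prices, the firm strictly gains from sharing if and only if the platform would otherwise buy expert data.
\item \textbf{Pareto-Improving Data Sharing (Proposition \ref{prop:pareto}).} For the equilibrium disclosure, the firm would pay up to its value of $D-L$, and the platform up to its value of $W-D$.
\item \textbf{Negotiated Data Pricing (Propositions \ref{prop:nash} and \ref{prop:limit}).} We solve Nash bargaining over the disclosure and a lump-sum price. When the firm values traffic more than the platform does, and the task is to identify the state from cheap noiseless experts, the payer is determined by comparing a covering linear program with an optimal decision tree.
\end{itemize}

\paragraph{Related Work}
Our starting point is \cite{taitler}. The idea of sharing a technology to discourage a rival's research goes back to Gallini \cite{gallini}. Data exchange between competitors is studied in \cite{gradwohl,tsoy}, and free samples as signals of data quality in \cite{afj}.

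The firm's problem is one of Bayesian persuasion \cite{kg} with a receiver who can acquire more information. The closest work is by Matyskov\'a and Montes \cite{mm}. For uniformly posterior-separable costs, they show that the sender can restrict attention to beliefs at which the receiver does not learn. Our Lemma \ref{lem:split} adapts their observation. Bizzotto, R\"udiger and Vigier \cite{brv} and Gao and Ma \cite{gaoma} study approval decisions in which the receiver has a given testing technology. Here the cost of checking is derived from the expert market, and our question is how it differs from the cost of learning. Duality is an established tool in persuasion \cite{dk}. We identify the dual solutions of this game with procedures that the platform can run, and then build checkers and learners from them.

The proofs use several ideas from complexity theory. Passing between hard distributions and weak algorithms by a minimax argument is the method of the hardcore lemma \cite{impagliazzo}. Ben-David and Blais \cite{bb} prove a minimax theorem for cost-to-score ratios and combine it with linear amplification. Our ratio formula, and the case $K=2$ of Theorem \ref{thm:gap}, are close in spirit to their results. Running candidates in parallel is Levin's idea \cite{levin}. The covering program of Section \ref{sec:sens} is the linear program behind randomized certificate complexity \cite{aaronson}. Goldwasser, Rothblum, Shafer and Yehudayoff \cite{grsy} separate verification from learning in sample complexity.

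\section{Model}

\paragraph{Overview}
A content firm (\emph{Firm}) discloses information to a platform (\emph{GenAI}). GenAI then buys as many expert reports as it likes and deploys a model. Users whom that model fails to serve go to Firm.

\paragraph{Notations}
The state $\theta$ is drawn from a full-support prior $\mu$ on a finite set $\Theta$. There is a finite set $A$ of $K\ge2$ models, and model $a$ has loss $\ell_a(\theta)\in[0,1]$. There are finitely many experts. Expert $i$ charges $c_i>0$ for a report from a finite set, whose distribution depends on $\theta$. Experts can be consulted repeatedly, and reports are independent given $\theta$.

A \emph{plan} $x$ is an adaptive, possibly randomized rule that buys reports and then outputs a model, with finite expected spending in every state. We write $J_x(\theta)$ for its \emph{total cost} in state $\theta$, namely its expected loss plus its expected spending. A \emph{sharing policy} $\alpha$ maps each state to a distribution over a finite set of messages.

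\paragraph{Timing and Utilities}
Firm announces $\alpha$. The state and the message are drawn, and GenAI observes the message and runs a plan. Let $T$ be the resulting expected loss and $S$ the expected spending. A unit of traffic is worth $r^f>0$ to Firm and $r^g>0$ to GenAI, and expert prices are measured in units of $r^g$. With a lump-sum payment $m\in\mathbb R$ from GenAI to Firm, the utilities of Firm and GenAI are
\[
U=r^fT+m,\qquad V=r^g(1-T-S)-m .
\]

\paragraph{Solution Concept}
GenAI updates by Bayes' rule and minimizes its expected total cost. It stops buying as soon as stopping is optimal, and resolves other ties by a fixed deterministic rule.\footnote{Since prices are positive, this rule is optimal by standard dynamic programming \cite{abg}. Behavior in states of posterior probability zero is immaterial, because truncating at a distant horizon changes the expected cost arbitrarily little.} Firm anticipates this and maximizes $T$. We write
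\[
L=T\text{ without sharing},\qquad W=T+S\text{ without sharing},\qquad D=\sup_\alpha T .
\]
Firm can stay silent and GenAI can ignore any message, so $L\le D\le W$.

\paragraph{Traffic Function}
Firm's traffic is GenAI's loss. For instance, $\ell_a(\theta)$ may be the fraction of user queries that model $a$ answers incorrectly. A task has \emph{unique answers} if each state $\theta$ has exactly one model $y(\theta)$ of zero loss. In that case $\gamma$ denotes the smallest positive loss. An \emph{exact-match} task has unique answers and $\gamma=1$. Appendix \ref{app:facts} treats traffic that is spread over many independent facts.

\paragraph{Model Assumptions}
Two assumptions differ from those of \cite{taitler}.
\begin{itemize}[noitemsep,leftmargin=*]
\item \textbf{Firm knows the state and commits to any disclosure.} Firm can share a subset of its data, a summary, or labels with an announced error rate. Our upper bounds on $D$ also apply to a firm with fewer options. Our lower bounds use this flexibility.
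\item \textbf{Payments are lump sums and data volume is not capped.} Sharing thus affects GenAI only through what it knows. The forced-completion equilibrium of \cite{taitler} relies on a volume cap and has no counterpart here.
\end{itemize}

\begin{example}\label{ex:main}
The state consists of $100$ uniform bits, and GenAI must output all of them correctly. Each bit is sold for $0.002$.
\begin{enumerate}[leftmargin=*]
\item \textbf{No Data Sharing:} Learning $k$ bits has total cost $0.002k+1-2^{k-100}$, which is smallest at $k=100$. Hence $L=0$ and $W=0.2$.
\item \textbf{Expensive Checking:} Firm sends the state, but with probability $1/6$ it flips one uniformly chosen bit. Take a plan that buys $j$ bits when the message is correct. It spends at least $\frac56\cdot0.002j=j/600$ and reduces the loss by at most $j/600$. GenAI therefore buys nothing, and $D\ge1/6$.
\item \textbf{Cheap Checking:} Now let the parity of any subset of the bits also be sold for $0.002$. After $k$ independent parities, $2^{100-k}$ states remain equally likely, so again $L=0$ and $W=0.2$. But GenAI can test a proposed string against a random parity, and buy all the bits if they disagree. If the string is wrong with probability $p$, this has total cost $0.002+0.6p$. GenAI never stops at an error probability above $0.005$, so $D\le0.005$.
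\end{enumerate}
\end{example}

\section{Equilibrium Characterization}

The last step of Example \ref{ex:main} used a procedure that turns a model of loss $p$ into a total cost of $0.6p+0.002$. We first define such procedures in general.

\begin{definition}
An \textbf{auditor} assigns a plan $x_a$ to each proposed model $a$. For a \textbf{margin} $\eta\in(0,1]$, its \textbf{overhead} in state $\theta$ is the least $\psi(\theta)$ such that
\begin{equation}\label{eq:audit}
J_{x_a}(\theta)\le(1-\eta)\,\ell_a(\theta)+\psi(\theta)\qquad\text{for all }a\in A .
\end{equation}
We denote by $\Psi(\eta)$ the infimum of $\E_\mu\psi$ over all auditors.
\end{definition}

An auditor knows nothing about where the proposal came from. Condition \eqref{eq:audit} must hold even if the proposal was chosen by an adversary who sees the state. Learning from scratch is an auditor with margin $1$. Any auditor limits Firm, because GenAI would run it rather than accept an expected loss above $\E_\mu\psi/\eta$. Our first theorem shows that there is no other limit.

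\begin{theorem}\label{thm:audit}
In every instance of the game:
\begin{enumerate}[noitemsep,leftmargin=*]
\item Firm has an optimal policy that sends a model. GenAI then buys nothing and finds it optimal to deploy that model.
\item Firm's equilibrium traffic and GenAI's stand-alone cost are
\[
D=\inf_{0<\eta\le1}\frac{\Psi(\eta)}{\eta},\qquad W=\Psi(1).
\]
\item If $D'$ is the equilibrium traffic when all expert prices are multiplied by $4$, then $D\le2\Psi(1/2)\le3D'$.
\end{enumerate}
\end{theorem}

The third part shows that small margins can be amplified. Up to constant factors in traffic and prices, Firm keeps the overhead of halving the loss of an arbitrary model.

An auditor must both detect errors and repair them. We next show that, when repairs are worthwhile, only detection matters. Consider a task with unique answers. A \emph{checker} receives a proposed model, buys reports adaptively with finite expected spending, and accepts or rejects. Let $d_a(\theta)$ be its probability of rejecting $a$ in state $\theta$. Let $s(\theta)$ be its expected spending on the right model $y(\theta)$, plus $\gamma$ times the probability of rejecting that model.

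\begin{definition}
The \textbf{checking cost} $C$ is the infimum of $\E_\mu\chi$ over all checkers and all detection rates $\eta\in(0,1]$, where
\[
\chi(\theta)=\max\Big\{\frac{s(\theta)}{\eta},\ \max_{a\ne y(\theta)}\ell_a(\theta)\Big(1-\frac{d_a(\theta)}{\eta}\Big)\Big\}.
\]
\end{definition}

If every wrong model is rejected with probability at least $\eta$, then $\chi=s/\eta$. This is the cost of examining a right model, per unit probability of catching a wrong one. The second term lets a checker fall short in some states, and charges it for the errors that it misses.

We say that the \emph{regularity condition} holds with parameter $\varepsilon\in(0,1)$ if some plan has total cost at most $\varepsilon\gamma$ in every state. For exact-match tasks, it plays the role of the requirement $c<r^g$ in \cite{taitler}. For losses averaged over many queries it is more demanding, since $\gamma$ is small.

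\begin{theorem}\label{thm:check}
In every task with unique answers, $C\le D$. If the regularity condition also holds with parameter $\varepsilon$, then
\[
C\le D\le\kappa(\varepsilon)\,C,
\]
where $\kappa$ depends only on $\varepsilon$, satisfies $\kappa(\varepsilon)\le11/(1-\varepsilon)^2$, and is $1+O(\varepsilon^{1/3})$ as $\varepsilon\to0$.
\end{theorem}

The factor does not depend on the prior or on the numbers of states, models and experts. The difficulty in the upper bound is that $C$ places no limit on what a checker spends on \emph{wrong} models. We handle this by treating high spending as a rejection. Both theorems are proved in Appendix \ref{app:eq}.

\section{Economic Implications of Data Sharing}\label{sec:econ}

We now relate the position of $D$ in $[L,W]$ to the terms of a data deal. Proofs appear in Appendix \ref{app:omitted}.

\paragraph{Costly Data Sharing}
Firm is willing to pay a positive amount to share exactly when $D>L$. This turns out to be the typical case.

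\begin{proposition}\label{prop:costly}
Fix a task and its experts, and multiply all expert prices by $t>0$. For all but countably many $t$, we have $D>L$ if and only if GenAI buys at least one report when Firm shares nothing.
\end{proposition}

A simple policy suffices. Firm simulates the purchases that GenAI would have made and shares the outcome, but occasionally replaces it with a fixed outcome. A gift of data can thus leave GenAI's users worse served in essentially any market where experts are hired. Theorem \ref{thm:audit} points to a remedy: any auditor available to GenAI caps the loss at $\E_\mu\psi/\eta$, whatever Firm discloses.

\paragraph{Pareto-Improving Data Sharing}
Call $m$ \emph{Pareto improving} if both sides weakly prefer the policy of Theorem \ref{thm:audit} at price $m$ to no sharing and no payment.

\begin{proposition}\label{prop:pareto}
The Pareto improving prices form the interval $\big[-r^f(D-L),\ r^g(W-D)\big]$.
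\end{proposition}

A positive price is therefore acceptable exactly when auditing is cheaper than learning, in the sense that $\Psi(\eta)/\eta<\Psi(1)$ for some $\eta$. In the main model of \cite{taitler}, only non-positive prices are Pareto improving. Here that conclusion characterizes the case $D=W$.

\paragraph{Negotiated Data Pricing}
Suppose that the two sides bargain over both $\alpha$ and $m$, and cannot contract on GenAI's later choices. We use the Nash bargaining solution, with weight $\lambda\in(0,1)$ on Firm and no sharing as the disagreement outcome.

\begin{proposition}\label{prop:nash}
If $r^f>r^g$, the agreement has traffic $D$, no expert purchases, and price
\[
m=\lambda r^g(W-D)-(1-\lambda)r^f(D-L).
\]
If $r^f<r^g$, full disclosure is an optimal agreement and the price is non-negative.
\end{proposition}

In Example \ref{ex:main}, take $r^f=2$, $r^g=1$ and $\lambda=1/2$. Then $m=0.1-1.5D$. Without parity experts, Firm pays at least $0.15$. With them, Firm receives at least $0.0925$. Their presence reverses the payment, although it changes neither $L$ nor $W$ and they are never hired under the agreement.

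\section{Sensitivity Analysis}\label{sec:sens}

Example \ref{ex:main} shows that $D$ can vary widely among expert markets with the same $W$. Our first analysis determines how widely. We read $D\ln(1/D)$ as $0$ when $D=0$.

\begin{theorem}\label{thm:gap}
\leavevmode
\begin{enumerate}[noitemsep,leftmargin=*]
\item Every task satisfies $W\le KD\,(4+\ln(1/D))$.
\item Every exact-match task satisfies $W\le50\,D\,(K+\ln(1/D))$.
\item For every $K\ge2$ and $\delta\in(0,1/K]$, some exact-match instance with at most $K$ models has $D\le\delta$ and $W\ge\delta\,(K+\ln(1/\delta))/24$.
\end{enumerate}
\end{theorem}

For a yes/no question, Firm thus keeps traffic $\Omega(W/\log(2/W))$ against any experts. To prove the second part, we turn a small $D$ into a cheap checker, and the checker into a cheap learner. Testing all $K$ answers to high confidence would cost order $KD\log(1/D)$. We reduce the product to a sum by doubling an answer's funding rate whenever it passes a test.

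Our second analysis lets expert prices shrink, and gives an explicit formula. Consider a \emph{noiseless identification task}: $A=\Theta$, the loss is zero exactly when $a=\theta$, and each report is a function of the state. Expert $i$ \emph{separates} two states if its reports in them differ, and we assume that every two states are separated by some expert. Let $Q$ be the least expected spending of a plan that always identifies the state. Define $F=\sum_a\mu(a)F(a)$, where
\[
F(a)=\min\Big\{\sum_ic_iz_i:\ z\ge0,\ \sum_{i\text{ separates }a,\theta}z_i\ge1\ \text{ for all }\theta\ne a\Big\}.
\]

\begin{proposition}\label{prop:limit}
In a noiseless identification task with prices $tc_i$, we have $L=0$ and $W=tQ$ for all small $t$, and $D/t\to F$ as $t\to0$.
\end{proposition}

The limit does not depend on the sizes of the losses. Together with Proposition \ref{prop:nash}, it shows that for $r^f>r^g$ and small $t$, Firm pays if
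\[
\frac FQ>\frac{\lambda r^g}{\lambda r^g+(1-\lambda)r^f},
\]
and GenAI pays if the opposite strict inequality holds. For example, take a uniform prior and $c_i=1$. If $n$ bits are sold separately, then $F=Q=n$ and Firm pays. If the state is one of $K$ ordered positions and experts answer threshold comparisons, then $F\le2$ and $Q\ge\log_2K$, so GenAI pays once $K$ is large.

\section{Conclusions and Future Work}

When an informed firm commits to a disclosure, the traffic that it can keep from a GenAI competitor equals the competitor's cost of auditing. With unique answers and cheap learning, this is essentially the cost of checking. Willingness to pay for sharing is generic, but its size cannot be read from the platform's stand-alone outcome.

Several questions remain. A firm that knows only part of the state cannot simulate all experts, so purchases may occur in equilibrium. A firm that must share unaltered records may keep less than $D$. For both we have only upper bounds. We also do not know whether the bound $W=O(D(K+\log(1/D)))$ holds for arbitrary losses.

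\appendix

\section{Additional Traffic Functions}\label{app:facts}

The traffic function of \cite{taitler} is motivated by users who each want one data point. We solve the corresponding case of our model at all prices. The state consists of $n$ independent uniform bits, called facts, and a model is a guess for each. A user asks for fact $u$ with probability $p_u>0$, so $\ell_a(\theta)=\sum_up_u\mathbf 1\{a_u\ne\theta_u\}$. Expert $i$ reveals the facts in a random set, which is independent of $\theta$ and contains $u$ with probability $q_{iu}$. This includes fixed bundles and random samples.

\begin{proposition}
In this setting,
\[
D=\max\Big\{\sum_uv_u:\ 0\le v_u\le\frac{p_u}2\ \text{ for all }u,\quad\sum_uq_{iu}v_u\le c_i\ \text{ for all }i\Big\},
\]
and $W\le D\,\big(1+\ln\frac1{2D}\big)$.
\end{proposition}

The gap is logarithmic although there are $2^n$ models. If a single expert sells all facts for $c<1/2$, then $L=0$ and $D=W=c$. In our units, $c$ is exactly Firm's traffic in the deterrence equilibrium $(R_G,0)$ of \cite{taitler}.

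\begin{proof}
Under the policy of Theorem \ref{thm:audit}, put $v_u=p_u\Pr[a_u\ne\theta_u]$. GenAI does not gain by always flipping bit $u$, so $v_u\le p_u/2$. It does not gain by buying one report from $i$ and correcting the revealed facts, so $\sum_uq_{iu}v_u\le c_i$.

Conversely, given a feasible $v$, let Firm flip each fact $u$ independently with probability $v_u/p_u$. GenAI's belief is a product distribution, and a report does not change its beliefs about unrevealed facts. After any history, a purchase from $i$ thus lowers the optimal expected loss by at most $\sum_uq_{iu}v_u\le c_i$. No plan beats stopping, and the traffic is $\sum_uv_u$.

For the last claim we use randomized rounding \cite{rt}. By linear programming duality, there are $z_i\ge0$ and $w_u\in[0,1]$ with $\sum_iq_{iu}z_i\ge1-w_u$ and $B+\sum_up_uw_u/2=D$, where $B=\sum_ic_iz_i$. Put $\tau=\ln\frac1{2D}\ge0$, and buy an independent Poisson$(\tau z_i)$ number of reports from each expert $i$. Fact $u$ stays hidden with probability at most $e^{-\tau(1-w_u)}\le w_u+(1-w_u)e^{-\tau}$. Hence
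\[
W\le\tau B+(D-B)+\big(\tfrac12-D+B\big)e^{-\tau}.
\]
The coefficient of $B$ is $\tau-1+e^{-\tau}\ge0$. Replacing $B$ by $D$ gives $W\le D(\tau+1)$.
\end{proof}

\section{Complete Equilibrium Analysis}\label{app:eq}

We represent a belief, together with the probability of reaching it, by a non-negative measure $\nu$ on $\Theta$. Write $\ip\nu f=\sum_\theta\nu(\theta)f(\theta)$, and let
\[
R(\nu)=\min_a\ip\nu{\ell_a},\qquad W(\nu)=\inf_x\ip\nu{J_x}.
\]
Thus $W=W(\mu)$, and GenAI stops at $\nu$ exactly when $R(\nu)=W(\nu)$. Both functions are infima of linear functions, so they are positively homogeneous, superadditive and upper semicontinuous. The beliefs at which it is optimal to stop and deploy $a$ form the closed convex cone
\[
N_a=\{\nu\ge0:\ \ip\nu{\ell_a}\le\ip\nu{J_x}\text{ for every plan }x\}.
\]
A \emph{split} is a family $\boldsymbol\nu=(\nu_a)_{a\in A}$ of non-negative measures with sum $\mu$. It is \emph{obedient} if $\nu_a\in N_a$ for every $a$. Let $G(\boldsymbol\nu)=\sum_a\ip{\nu_a}{\ell_a}$.

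\begin{lemma}\label{lem:split}
$D$ is the maximum of $G$ over obedient splits.
\end{lemma}

\begin{proof}
Given an obedient split, Firm sends $a$ with probability $\nu_a(\theta)/\mu(\theta)$. GenAI stops at once, and the traffic is $G(\boldsymbol\nu)$.

Conversely, fix any policy and GenAI's response. GenAI stops almost surely, at one of countably many histories $h$, each consisting of a message and a sequence of reports. Let $\nu_h(\theta)$ be the joint probability of $h$ and $\theta$. If GenAI deploys $a$ at $h$, then $\nu_h\in N_a$. Summing over the histories with the same $a$ gives an obedient split with the same traffic. The obedient splits form a nonempty compact set, so the maximum is attained.
\end{proof}

The next lemma describes repeated auditing.

\begin{lemma}\label{lem:iterate}
Take an auditor with margin $\eta$ and overhead $\psi$, and put $\varphi=\psi/\eta$. Then $\varphi(\theta)\ge\min_a\ell_a(\theta)$. For a real $n>0$, apply the auditor $\lceil n/\eta\rceil$ times, starting from $a$ and feeding each output back as the next proposal. In state $\theta$, the resulting plan has
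\[
\text{expected loss}\le e^{-n}\ell_a(\theta)+\varphi(\theta),\qquad
\text{total cost}\le\ell_a(\theta)+(n+1)\varphi(\theta).
\]
\end{lemma}

\begin{proof}
Fix $\theta$. For a model $a$ of least loss we have $J_{x_a}\ge\ell_a$, so \eqref{eq:audit} gives $\psi\ge\eta\ell_a$. This is the first claim.

Let $e_k$ be the expected loss after $k$ audits, and $s_k$ the expected spending of the next audit. By \eqref{eq:audit},
\[
e_{k+1}+s_k\le(1-\eta)e_k+\eta\varphi .
\]
Put $M=\lceil n/\eta\rceil$. Dropping $s_k$ and iterating gives $e_M\le(1-\eta)^Me_0+\varphi\le e^{-n}e_0+\varphi$. Summing over $k<M$ gives $e_M+\sum_ks_k\le e_0+M\eta\varphi\le e_0+(n+1)\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:audit}]
Part 1 follows from Lemma \ref{lem:split} and its proof.

\emph{Part 2.} For any auditor,
\[
\E_\mu\psi=\max_{\boldsymbol\nu}\sum_a\ip{\nu_a}{J_{x_a}-(1-\eta)\ell_a},
\]
where the maximum is over all splits. Indeed, a maximizing split assigns each state to a model attaining $\psi(\theta)$. The splits form a compact convex set. The achievable families $(J_{x_a})_a$ form a convex subset of $\mathbb R^{A\times\Theta}$, because plans may randomize. For a continuous function that is affine in each argument, the minimax theorem \cite{sion} exchanges an infimum over a convex set with a maximum over a compact convex set. The plans $x_a$ are chosen separately, so
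\[
\Psi(\eta)=\max_{\boldsymbol\nu}\sum_a\big(W(\nu_a)-(1-\eta)\ip{\nu_a}{\ell_a}\big).
\]
At $\eta=1$, superadditivity and the trivial split give $\Psi(1)=W(\mu)$.

Let $P(\boldsymbol\nu)=\sum_a(\ip{\nu_a}{\ell_a}-W(\nu_a))$. This function is non-negative and lower semicontinuous, and it vanishes exactly on obedient splits. The last display becomes
\[
\Psi(\eta)/\eta=\max_{\boldsymbol\nu}\big(G(\boldsymbol\nu)-P(\boldsymbol\nu)/\eta\big)\ge D .
\]
Let $\boldsymbol\nu^\eta$ be a maximizer. Since $G\le1$ and $D\ge0$, we have $P(\boldsymbol\nu^\eta)\le\eta$. Along some sequence $\eta\to0$, these splits converge to a split $\boldsymbol\nu^0$, which is obedient by lower semicontinuity. Along that sequence, $\Psi(\eta)/\eta\le G(\boldsymbol\nu^\eta)\to G(\boldsymbol\nu^0)\le D$.

\emph{Part 3.} The first inequality follows from part 2. For the second, take an auditor for the quadrupled prices, and iterate it as in Lemma \ref{lem:iterate} with $n=\ln3$. In a fixed state, let $T$ and $S$ be the expected loss and spending of the resulting plan at the original prices. Then $T\le\ell_a/3+\varphi$ and $T+4S\le\ell_a+(1+\ln3)\varphi$. Therefore
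\[
T+S=\tfrac34T+\tfrac14(T+4S)\le\tfrac12\ell_a+\tfrac32\varphi .
\]
By part 2, $\E_\mu\varphi$ can be arbitrarily close to $D'$. Hence $\Psi(1/2)\le\frac32D'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:check}]
\emph{Lower bound.} Given an auditor with margin $\eta$, define a checker that runs it and rejects when the output differs from the proposal. For $a=y(\theta)$, any different output has loss at least $\gamma$, so $s(\theta)\le J_{x_a}(\theta)\le\psi(\theta)$. For $a\ne y(\theta)$,
\[
(1-d_a(\theta))\,\ell_a(\theta)\le J_{x_a}(\theta)\le(1-\eta)\ell_a(\theta)+\psi(\theta),
\]
so $\ell_a(\theta)(1-d_a(\theta)/\eta)\le\psi(\theta)/\eta$. Thus $\chi\le\psi/\eta$, and Theorem \ref{thm:audit} gives $C\le D$.

\emph{Upper bound.} Take a checker with detection rate $\eta$. Choose $\tau,\beta>0$ such that
\[
\rho:=(1-\varepsilon)(1-e^{-\tau})>\beta .
\]
We build an auditor. It runs the checker on the proposal a Poisson$(\tau/\eta)$ number of times. It stops checking and raises an \emph{alarm} at the first rejection, or when the next purchase would bring its cumulative spending above $\beta\gamma$. After an alarm, it runs the plan given by the regularity condition. Without an alarm, it outputs the proposal.

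Fix $\theta$. For the analysis, imagine completing all the runs, and let $Z$ be their total spending. An alarm occurs exactly when some run rejects or $Z>\beta\gamma$. The actual spending on checks is at most $\min\{Z,\beta\gamma\}$.

Suppose that the proposal is right. Write $s=s_1+\gamma s_2$, where $s_1$ is the expected spending of one run and $s_2$ is its rejection probability. Then $\E Z=\tau s_1/\eta$. By a union bound and Markov's inequality, the total cost is at most
\[
\frac{\tau s_1}\eta+\varepsilon\gamma\Big(\frac{\tau s_2}\eta+\frac{\tau s_1}{\eta\beta\gamma}\Big)\le\tau\Big(1+\frac\varepsilon\beta\Big)\chi .
\]

Suppose that the proposal is wrong, with loss $\ell\ge\gamma$ and rejection probability $d$. By definition, $d/\eta\ge1-\chi/\ell$. The alarm probability $p$ satisfies
\[
p\ge1-e^{-\tau d/\eta}\ge(1-e^{-\tau})(1-\chi/\ell).
\]
The last step is trivial if $\chi\ge\ell$, and otherwise follows from the concavity of $u\mapsto1-e^{-\tau u}$ on $[0,1]$. The total cost is at most
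\[
\beta\gamma+(1-p)\ell+p\varepsilon\gamma\le(1+\beta)\ell-p(1-\varepsilon)\ell\le\big(1-(\rho-\beta)\big)\ell+\rho\chi .
\]

Since $\rho\le\tau$, the auditor has overhead at most $\tau(1+\varepsilon/\beta)\chi$ at margin $\rho-\beta$. Theorem \ref{thm:audit} gives
\[
D\le\frac{\tau(1+\varepsilon/\beta)}{(1-\varepsilon)(1-e^{-\tau})-\beta}\,C .
\]
Let $\kappa(\varepsilon)$ be the infimum of this fraction over admissible $\tau$ and $\beta$. The choice $\tau=1$, $\beta=(1-\varepsilon)/4$ gives
\[
\kappa(\varepsilon)\le\frac{1+3\varepsilon}{(3/4-1/e)(1-\varepsilon)^2}\le\frac{11}{(1-\varepsilon)^2}.
\]
For small $\varepsilon$, take $\tau=\varepsilon^{1/3}$ and $\beta=\tau^2$. Since $1-e^{-\tau}\ge\tau(1-\tau/2)$,
\[
\kappa(\varepsilon)\le\frac{1+\tau}{(1-\tau^3)(1-\tau/2)-\tau}=1+O(\varepsilon^{1/3}).\qedhere
\]
\end{proof}

\section{Omitted Proofs (Sections \ref{sec:econ} and \ref{sec:sens})}\label{app:omitted}

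\subsection{Proof of Proposition \ref{prop:costly}}

If GenAI buys nothing without sharing, then $L=W$, and hence $D=L$.

For the converse, write $W_t(\nu)$ for the value at price level $t$. For each finite sequence $h$ of experts and reports, let $\nu_h$ be $\mu$ multiplied by the likelihood of those reports. Put $t_h=\inf\{t>0:W_t(\nu_h)=R(\nu_h)\}$. There are countably many $t_h$. Fix a $t$ different from all of them at which GenAI buys a report, so that $R(\mu)>W\ge L$.

Choose a history $h$ at which GenAI stops with positive probability. Then $t>t_h$, so stopping at $\nu_h$ is also optimal at some level $t'<t$. At level $t$, every plan that begins with a purchase therefore costs at least $R(\nu_h)+\sigma$ under $\nu_h$, where
\[
\sigma=(t-t')\,\nu_h(\Theta)\min_ic_i>0 .
\]
For $\zeta\in(0,1)$, let $\nu'=(1-\zeta)\nu_h+\zeta\mu$. Under $\nu'$, such a plan costs at least $(1-\zeta)(R(\nu_h)+\sigma)$, whereas $R(\nu')\le(1-\zeta)R(\nu_h)+\zeta$. So GenAI stops at $\nu'$ when $\zeta$ is small.

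Firm uses the following policy. With probability $\zeta$, it sends a special message $*$. Otherwise it simulates GenAI's stand-alone plan, sends $*$ if the simulation ends at $h$, and sends the selected model if it does not. The message $*$ induces $\nu'$, and each message $a$ induces a sum of measures in $N_a$. GenAI thus never buys. By superadditivity of $R$, the traffic is
\[
(1-\zeta)(L-R(\nu_h))+R(\nu')\ge(1-\zeta)L+\zeta R(\mu)>L .\tag*{\qed}
\]

\subsection{Proofs of Propositions \ref{prop:pareto} and \ref{prop:nash}}

Relative to no sharing, an agreement gives Firm the gain $r^f(T-L)+m$ and GenAI the gain $r^g(W-T-S)-m$. Setting $T=D$ and $S=0$ proves Proposition \ref{prop:pareto}.

Utility is transferable, so the bargaining solution maximizes the sum of the gains and gives Firm a share $\lambda$ of it. Up to a constant, the sum is $(r^f-r^g)T-r^gS$. If $r^f>r^g$, it is maximized exactly when $T=D$ and $S=0$, which is attainable by Theorem \ref{thm:audit}. If $r^f<r^g$, it is maximized by full disclosure, which gives $S=0$ and the least possible traffic $T=\E_\mu\min_a\ell_a\le L$. In both cases, dividing the gains gives
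\[
m=\lambda r^g(W-T)-(1-\lambda)r^f(T-L),
\]
which is non-negative in the second case. \qed

\subsection{Proof of Theorem \ref{thm:gap}}

We run several procedures in parallel by \emph{funding} each at some rate, along an imaginary clock. A procedure makes its next purchase once its unspent funds cover the price. This defines an ordinary sequential plan, in which no procedure spends more than it has received. For the analysis, we draw every procedure's complete run in advance. These runs are independent given $\theta$.

\paragraph{Part 1.}
Take an auditor and iterate it as in Lemma \ref{lem:iterate}, once from each of the $K$ models. Fund the $K$ runs equally, and output the result of the first to finish.

Fix $\theta$. The total spending is at most $K$ times that of the run starting from a model of least loss. That model has loss at most $\varphi$, so the run spends at most $(n+2)\varphi$ in expectation. The loss of the output is at most the sum of the final losses of all the runs, whose expectation is at most $K(e^{-n}+\varphi)$. Average over $\theta$ and let $\E_\mu\varphi$ tend to $D$. This gives $W\le K((n+3)D+e^{-n})$ for every $n>0$. If $0<D<1$, take $n=\ln(1/D)$. If $D=0$, let $n\to\infty$. The case $D=1$ is trivial.

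\paragraph{Part 2.}
By Theorem \ref{thm:check}, there are checkers with $\E_\mu\chi$ arbitrarily close to $C\le D$. Take one, with detection rate $\eta$. A \emph{test} of an answer runs the checker a Poisson$(4/\eta)$ number of times, and passes if no run rejects.

Fix an integer $n\ge1$, and consider the following plan. All answers undergo repeated tests in parallel. An answer that has passed $j$ tests is funded at rate $\min\{2^j,K\}$, and an answer that fails a test is discarded. The first answer to pass $n$ tests is output. If all answers are discarded, or the next purchase would bring total spending above $1$, the plan outputs an arbitrary answer. Its realized loss plus spending never exceeds $2$.

Fix a state with $\chi\le1/2$. Every wrong answer has $d_a/\eta\ge1/2$, so it passes a test with probability at most $e^{-2}\le1/4$. For the right answer, both the expected spending of a test and its failure probability are at most $4\chi$.

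Draw $n$ tests for each answer in advance. Call the outcome \emph{bad} if the right answer fails one of its tests, or some wrong answer passes all of its tests. Then
\[
\Pr[\text{bad}]\le4n\chi+K4^{-n}.
\]
Let $Y_0,\dots,Y_{n-1}$ be the spending in the tests of the right answer. If it passes them all and the plan is not interrupted, it finishes at time
\[
H=\sum_{j<n}\frac{Y_j}{\min\{2^j,K\}},\qquad\text{where}\qquad\E H\le4\chi\Big(2+\frac nK\Big).
\]
For a wrong answer $a$, let $M_a$ be the number of tests that it passes before its first failure, or $n$ if it never fails. Its funding rate never exceeds $2^{M_a}$, and $\E\,2^{M_a}\le\sum_{j\ge0}2^j4^{-j}=2$. Total spending up to time $H$ is at most
\[
X=\sum_{j<n}Y_j+H\sum_{a\text{ wrong}}2^{M_a}.
\]
Since $H$ is independent of the $M_a$,
\[
\E X\le4n\chi+8K\chi\,(2+n/K)=(12n+16K)\chi .
\]

If the outcome is not bad and $X\le1$, the plan outputs the right answer and spends at most $X$. In every case, its realized loss plus spending is therefore at most $2X+2\cdot\mathbf 1\{\text{bad}\}$. Its total cost in this state is at most
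\[
32(K+n)\chi+2K4^{-n}.
\]
The same bound holds when $\chi>1/2$, since it then exceeds $2$. Averaging gives $W\le32(K+n)D+2K4^{-n}$.

If $D=0$, let $n\to\infty$. Otherwise take $n=\max\{1,\lceil\log_4(1/D)\rceil\}$. Since $K\ge2$,
\[
W\le D\,\big(34K+32+24\ln(1/D)\big)\le50D\,\big(K+\ln(1/D)\big).
\]

\paragraph{Part 3.}
We give two instances with $D\le\delta$, one with $W\ge\delta K/8$ and one with $W\ge\delta\ln(1/\delta)/16$. The larger of these bounds is at least $\delta(K+\ln(1/\delta))/24$. In both instances the prior is uniform and the right answer is the state. To bound $W$ from below, it suffices to consider deterministic plans.

\emph{Search.} There are $K$ states, and expert $i$ reports whether $\theta=i$ for the price $c=\delta/2$. An auditor asks about the proposal, and after a negative report asks all the other experts. Its total cost is $c$ on a right proposal and at most $Kc\le1/2$ on a wrong one. At margin $1/2$ its overhead is $c$, so $D\le2c=\delta$.

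Take a plan that consults $j$ distinct experts as long as all reports are negative. It is right in at most $j+1$ states, and its expected spending is at least $jc/2$. Its total cost is at least
\[
\frac{\max\{K-1-j,0\}}K+\frac{jc}2\ge\frac{(K-1)c}2\ge\frac{\delta K}8 .
\]

\emph{One-sided evidence.} The states are $0$ and $1$. A single expert charges $c=\delta/8\le1/16$. It always reports $0$ in state $0$, and reports a fair bit in state $1$. Let $n=\lceil\log_2(1/c)\rceil$. An auditor buys one report on proposal $0$. On proposal $1$, it buys reports until it sees a $1$ or has bought $n$. In both cases it outputs $1$ exactly when it has seen a $1$.

On wrong proposals, its total costs are $c+1/2$ and $nc$, both at most $3/4$. On right proposals, they are $c$ and at most $2c+2^{-n}\le3c$. At margin $1/4$ the average overhead is at most $2c$, so $D\le8c=\delta$.

Take a plan that buys $j$ reports as long as all are $0$. If it then answers $1$, its total cost is at least $1/2$. Otherwise its total cost is at least $(jc+2^{-j})/2$. With $k=\log_2(1/c)-j$, we have $2^{-j}=c2^k\ge ck$. In both cases, the total cost is at least $\frac c2\log_2\frac1c\ge\delta\ln(1/\delta)/16$. \qed

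\subsection{Proof of Proposition \ref{prop:limit}}

Without sharing, GenAI's belief is always $\mu$ conditioned on a set of states. If this set has at least two elements, stopping has expected loss at least $\gamma\min_\theta\mu(\theta)$. For small $t$, this exceeds the cost $t\sum_ic_i$ of consulting every expert. GenAI therefore identifies the state, so $L=0$ and $W=tQ$.

\emph{Upper bound on $D$.} Let $z^a$ attain $F(a)$, and choose $\eta\in(0,1]$ with $\eta\sum_iz^a_i\le1$ for all $a$. On proposal $a$, a checker consults at most one expert, choosing $i$ with probability $\eta z_i^a$. It rejects if the report differs from the one given in state $a$. It never rejects the right model, rejects each wrong model with probability at least $\eta$, and has $s(\theta)=\eta tF(\theta)$. Hence $C\le tF$. For small $t$, the regularity condition holds with $\varepsilon=t\sum_ic_i/\gamma$, so Theorem \ref{thm:check} gives $D\le(1+o(1))\,tF$.

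\emph{Lower bound on $D$.} By linear programming duality, there are weights $w^a(\theta)\ge0$, for $\theta\ne a$, with sum $F(a)$, such that the states separated from $a$ by expert $i$ have total weight at most $c_i$. Fix $\zeta\in(0,1)$, and define
\[
\nu_a(\theta)=\frac{(1-\zeta)\,t\,\mu(a)\,w^a(\theta)}{\ell_a(\theta)}\quad(\theta\ne a),\qquad
\nu_a(a)=\mu(a)-\sum_{b\ne a}\nu_b(a).
\]
For small $t$, this is a split with $\nu_a(a)\ge(1-\zeta)\mu(a)$. Its traffic is $G=(1-\zeta)tF$.

It remains to check obedience. Fix $a$ and a deterministic plan, and let $I$ be the set of experts that the plan consults in state $a$. If it outputs a wrong model in that state, its loss under $\nu_a$ is at least $\gamma\nu_a(a)$. For small $t$, this exceeds $\ip{\nu_a}{\ell_a}=O(t)$. Otherwise, the plan outputs $a$ in every state that no expert in $I$ separates from $a$. Compared with deploying $a$, it then reduces the loss by at most
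\[
\sum_{i\in I}\ \sum_{\theta:\ i\text{ separates }a,\theta}\nu_a(\theta)\ell_a(\theta)\le(1-\zeta)\mu(a)\,t\sum_{i\in I}c_i\le\nu_a(a)\,t\sum_{i\in I}c_i .
\]
State $a$ alone contributes at least this much to its spending. Hence $\nu_a\in N_a$, and Lemma \ref{lem:split} gives $D\ge(1-\zeta)tF$ for small $t$. Since $\zeta$ was arbitrary, $D/t\to F$. \qed

\end{document}
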